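# Distributionally Robust Games with Private Information: Non-Existence, Undecidability and a Billiard Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add private information to finite distributionally robust games whose ambiguity set prescribes a polyhedral support, an interior mean and a positive bound on the mean absolute deviation. Each player observes a linear function of the payoff matrix, conditions on it, and minimises her worst-case CVaR. We show that, whatever the risk levels, a two-player game with one real signal per player can fail to have even an approximate equilibrium. When the possible signal pairs form a polygon with no axis-parallel edge, existence is governed by the billiard that moves along vertical and horizontal chords. Provided no vertex is periodic, all games on the polygon have $\delta$-equilibria for every $\delta>0$ if and only if this billiard has no periodic point. With three-dimensional signals, no algorithm that is given a two-player game and $\delta$ can distinguish games with an exact equilibrium from games with no $\delta$-equilibrium. The same results hold for robust games with polyhedral uncertainty and linear signals.

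## 1 INTRODUCTION

Every finite game with known payoffs has an equilibrium in mixed strategies (Nash, 1951). Harsanyi (1967–68) let the payoffs be random and gave each player a private signal about them. In his model existence survives a continuum of signals, provided their joint distribution is absolutely continuous with respect to the product of its marginals (Milgrom and Weber, 1985).

Aghassi and Bertsimas (2006) replaced the prior by an uncertainty set and the expectation by a worst case. Their robust games allow private information and have equilibria when there are finitely many types. For infinitely many types the fixed point argument needs a compact strategy space. Yet a player who observes even one uncertain coordinate of a polyhedral set has a continuum of types.

Loizou (2016) studied players who know an ambiguity set of distributions and minimise the worst-case Conditional Value at Risk (CVaR) of their loss. Without private information, he showed that the equilibria are the projection of the solution set of a finite multilinear system. He proposed private information as a direction for further work.

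In this paper we carry out that extension, and find that both existence and computability break down.

1. A two-player game with scalar signals may have no $\delta$-equilibrium for some $\delta>0$, even if non-measurable strategies are allowed (Theorem 4.1).
2. The cause is geometric. Draw vertical and horizontal chords alternately in the polygon of possible signal pairs. A hyperbolic closed path produces a counterexample. If no edge is axis-parallel and no path closes, every game has approximate equilibria (Theorem 4.2). For polygons with no axis-parallel edge and no periodic vertex, this is a complete dichotomy (Corollary 4.3).
3. For two players with three-dimensional signals, the existence of exact or approximate equilibria is undecidable (Theorem 5.1). Hence Loizou's finite system has no computable counterpart.

Existence under ambiguity with finitely many states is treated by Kajii and Ui (2005) and Azrieli and Teper (2011). Liu (2026) and Tao and Xu (2026) study risk-averse Bayesian games, and Gangwani and Sinha (2026) study the complexity of games with coherent risk measures. The closest negative results concern Bayesian games with singular priors (Simon, 2003; Hellman, 2014; Simon and Tomkowicz, 2018), where the obstacle is measurability. In the classification of Hellman and Levy (2017), the orbits of an irrational rotation lie on the bad side. Our obstacle is different, and irrational rotations lie on the good side.

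Our proofs borrow three ideas. The chord map appears in the work of John (1941) on the wave equation. Quadratic payoffs that make players report real numbers are standard, as in Rubinstein (2016). Combining a liar sentence with infinitely many amplifications is an idea from fuzzy logic (Hájek, Paris and Shepherdson, 2000).

Section 2 fixes notation and Section 3 presents the model. Sections 4 and 5 state the results on existence and computation. Section 6 gives an example and Section 7 concludes. The proofs are in the appendix.

## 2 NOTATIONS-DEFINITIONS

Each of $N$ players has finitely many actions, and $\Delta_i$ is the set of mixed actions of player $i$. The payoff matrix $\mathbf P$ lists all payoffs of all players, and we treat it as a vector. We write $\pi_i(\mathbf P;x)$ for the expected payoff of player $i$ at the mixed profile $x$. For a risk level $\varepsilon\in(0,1]$ and a bounded loss $\ell$,

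$$Q\text{-CVaR}_\varepsilon[\ell]=\max\{\mathbb E_\mu[\ell]:\ \mu\text{ a probability measure},\ \varepsilon\mu\le Q\}.$$

The ambiguity set is that of Loizou (2016):

$$\mathcal F=\{Q:\ Q[\mathbf P\in\mathcal U]=1,\ \ \mathbb E_Q[\mathbf P]=\mathbf m,\ \ \mathbb E_Q\|\mathbf P-\mathbf m\|_1\le s\},$$

where $\mathcal U$ is a polytope.

We write $|\cdot|$ for the maximum norm and $\langle z\rangle=\min\{1,\max\{0,z\}\}$. Vectors are ordered coordinatewise. Polygons are compact and convex, with non-empty interior.

## 3 THE NEW MODEL

### 3.1 Signals and Main Assumptions

Player $i$ observes the signal, or *type*, $t_i=L_i\mathbf P$, where $L_i$ is a linear map. The *signal set* is the polytope

$$\Sigma=\{(L_1\mathbf P,\dots,L_N\mathbf P):\mathbf P\in\mathcal U\}.$$

A strategy is a Borel map $\sigma_i:L_i\mathcal U\to\Delta_i$.

**First assumption.** *The ambiguity set, the maps $L_i$ and the risk levels $\varepsilon_i$ are common knowledge.*

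**Second assumption.** *The mean $\mathbf m$ is in the relative interior of $\mathcal U$, $s>0$, and no $L_i$ is constant on $\mathcal U$.*

**Third assumption.** *A player who observes $t_i$ applies Bayes' rule to every $Q\in\mathcal F$ that gives $t_i$ positive probability.*

Let $\mathcal F(t_i)$ be the resulting set of conditional distributions. The value of the mixed action $x$ to type $t_i$ is

$$V_i(t_i,x,\sigma_{-i})=-\sup_{Q\in\mathcal F(t_i)}Q\text{-CVaR}_{\varepsilon_i}\big[-\pi_i(\mathbf P;x,\sigma_{-i}(L_{-i}\mathbf P))\big].$$

**Definition 3.1.** A profile $\sigma$ is a *$\delta$-equilibrium* if

$$V_i(t_i,\sigma_i(t_i),\sigma_{-i})\ge V_i(t_i,x,\sigma_{-i})-\delta$$

for all $i$, $t_i$ and $x\in\Delta_i$. An *equilibrium* is a $0$-equilibrium.

### 3.2 Relation to Other Games

The moment constraints say nothing about what happens after an unlikely signal, and every signal is unlikely under some $Q\in\mathcal F$. This has the following consequence.

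**Proposition 3.1.** *For all risk levels,*

$$V_i(t_i,x,\sigma_{-i})=\inf\{\pi_i(\mathbf P;x,\sigma_{-i}(L_{-i}\mathbf P)):\ \mathbf P\in\mathcal U,\ L_i\mathbf P=t_i\}.\tag{1}$$

Our theorems therefore also apply to robust games with private information. Formula (1) extends Definition 3.1 to non-measurable strategies.

One could instead let the players commit to strategies before they see their signals. Existence then holds for a degenerate reason.

**Proposition 3.2.** *Suppose each player chooses $\sigma_i$ to minimise the unconditional worst-case CVaR of her loss. Every equilibrium of the game without signals, played regardless of the signals, is then an equilibrium. In particular, one exists.*

Such a plan may prescribe an action that the informed player knows to be strictly dominated. We therefore use Definition 3.1 from now on. It is well behaved when no signal excludes any combination of the other signals.

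**Proposition 3.3.** *If $\Sigma=\prod_iL_i\mathcal U$, then for every $\delta>0$ there is a $\delta$-equilibrium whose strategies take finitely many values.*

## 4 EXISTENCE OF EQUILIBRIA

Consider two players with real signals $t$ and $t'$, and suppose that $\Sigma$ is a polygon.

**Definition 4.1.** A *closed path* is a cyclic sequence $p_1,\dots,p_{2n}$ of boundary points joined by chords that are alternately vertical and horizontal. It is *hyperbolic* if the chords have positive length, each $p_j$ is interior to an edge of finite non-zero slope $\theta_j$, and the *multiplier*

$$\left|\frac{\theta_1\theta_3\cdots\theta_{2n-1}}{\theta_2\theta_4\cdots\theta_{2n}}\right|$$

differs from $1$.

**Theorem 4.1 (Non-existence).** *Let $\Sigma$ be a polygon with a hyperbolic closed path. There are a two-player game with signal set $\Sigma$ and a number $\delta>0$ such that the game has no $\delta$-equilibrium, measurable or not. This holds for all risk levels and all $\mathbf m,s$ satisfying the second assumption. Each player's signal depends only on her own payoffs.*

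Under any single prior whose signal pair has a density, the same game has an exact Bayesian equilibrium (Milgrom and Weber, 1985). The failure is thus caused by ambiguity.

The proof makes types pass a number around the path. Each round moves the number to types closer to the path, and amplifies it if it exceeds a threshold. Since there is no last round, growth cannot stop halfway. A worst-case player can detect whether growth occurs anywhere. We then make the initial number large exactly when growth does not occur.

Now suppose that no edge is axis-parallel. Let $v$ and $h$ be the involutions of $\partial\Sigma$ that exchange the ends of vertical and of horizontal chords. The *billiard map* $B=h\circ v$ is an orientation-preserving, piecewise linear homeomorphism of $\partial\Sigma$.

**Theorem 4.2 (Existence).** *Let $\Sigma$ be a polygon with no axis-parallel edge, and suppose that $B$ has no periodic point. Then every two-player game with signal set $\Sigma$ has, for every $\delta>0$, a $\delta$-equilibrium in step functions with finitely many steps.*

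**Corollary 4.3.** *Let $\Sigma$ be a polygon with no axis-parallel edge and no vertex that is periodic under $B$. The following conditions are equivalent.*

**Condition 1)** *Every two-player game with signal set $\Sigma$ has a $\delta$-equilibrium for every $\delta>0$.*

**Condition 2)** *The map $B$ has no periodic point, that is, its rotation number is irrational.*

## 5 COMPUTING EQUILIBRIA

It is undecidable whether a finite set of Wang tiles can tile the plane (Berger, 1966). We reduce this problem to the existence of equilibria.

**Theorem 5.1 (Undecidability).** *From a finite set of Wang tiles one can compute a rational $\delta>0$ and a two-player game with rational data and signals in $\mathbb R^3$ such that, for all risk levels:*

1. *if the tiles tile the plane, the game has an exact equilibrium;*
2. *otherwise it has no $\delta$-equilibrium.*

*The signal set is the same for all tile sets.*

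Solvability of a finite system of rational polynomial equations and inequalities over the reals is decidable (Tarski, 1951). Hence no algorithm can attach to each game such a system that is solvable exactly when the game has an equilibrium. Theorem 4.1 of Loizou (2016) therefore has no effective extension to this model.

## 6 ILLUSTRATIVE EXAMPLE

Let two of the uncertain parameters range independently over intervals, $u\in[-1,1]$ and $w\in[-r,r]$. The players observe

$$t=u+cw,\qquad t'=w-cu.$$

**Separate measurements.** If $c=0$, the signal set is a product. Every game has approximate equilibria by Proposition 3.3.

**Mixed measurements.** Let $r=1$, $c>0$ and $c\ne1$. Then

$$\Sigma=\{|t-ct'|\le1+c^2,\ \ |ct+t'|\le1+c^2\}.$$

The four points $(\pm k,\pm k)$, where $k=(1+c^2)/(1+c)$, form a closed path. The slopes along it alternate between $-c$ and $1/c$, so the multiplier is $c^4\ne1$. By Theorem 4.1, some game with these signals has no $\delta$-equilibrium for some $\delta>0$. This happens however small $c$ is.

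**Sum and difference.** If $c=1$, then $\Sigma$ is a rectangle tilted by $45^\circ$, and $B$ is conjugate to the rotation of $\mathbb R/\mathbb Z$ by $1/(1+r)$. For irrational $r$, every game has approximate equilibria by Theorem 4.2.

## 7 CONCLUSIONS

Private information changes distributionally robust games fundamentally. Approximate equilibria can fail to exist with two players and scalar signals. For the polygons of Corollary 4.3, a rotation number decides whether this can happen. With three-dimensional signals, existence is undecidable.

Several questions remain. We have not classified all polygons with axis-parallel edges or periodic vertices. Theorem 4.2 gives approximate equilibria only. Our counterexamples have many actions and a small $\delta$, and we have not tried to optimise either.

## APPENDIX

**Proof of Proposition 3.1.** CVaR is at most the supremum of the loss. It therefore suffices to show that $\mathcal F(t_i)$ contains the point mass at each $\mathbf P\in\mathcal U$ with $L_i\mathbf P=t_i$.

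Take a direction $\mathbf D$ parallel to $\mathcal U$ with $L_i\mathbf D\ne0$. Put mass $\alpha$ on $\mathbf P$ and mass $(1-\alpha)/2$ on each of

$$\frac{\mathbf m-\alpha\mathbf P}{1-\alpha}\pm\gamma\mathbf D.$$

For small $\alpha,\gamma>0$ this distribution lies in $\mathcal F$. We can choose $\gamma$ so that neither of the last two points has signal $t_i$. ∎

**Proof of Proposition 3.2.** Let $K_i$ be the set of means of probability measures $\mu$ with $\varepsilon_i\mu\le Q$ for some $Q\in\mathcal F$. It is compact and convex. Without signals, player $i$ maximises $\min_{\mathbf P\in K_i}\pi_i(\mathbf P;x)$. This function is continuous and concave in $x_i$, so an equilibrium exists (Rosen, 1965).

Let $x$ be any such equilibrium. By the minimax theorem, some $\mathbf P^*\in K_i$ attains the minimum at $x$ and makes $x_i$ a best response to $x_{-i}$. It is the mean of some $\mu$ with $\varepsilon_i\mu\le Q\in\mathcal F$. Collapse the part $\varepsilon_i\mu$ of $Q$ to the point $\mathbf P^*$. By Jensen's inequality the new distribution is in $\mathcal F$. Under it, every strategy $\sigma_i$ has CVaR at least

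$$-\pi_i(\mathbf P^*;\sigma_i(L_i\mathbf P^*),x_{-i})\ge-\pi_i(\mathbf P^*;x).$$

The right side is the worst-case CVaR of $x_i$. ∎

**Proof of Proposition 3.3.** For $\mathbf t\in\Sigma$ put

$$u_i(\mathbf t,x)=\min\{\pi_i(\mathbf P;x):\ \mathbf P\in\mathcal U,\ (L_j\mathbf P)_j=\mathbf t\}.\tag{2}$$

The feasible set is Lipschitz in $\mathbf t$ for the Hausdorff distance (Hoffman, 1952). Hence $u_i$ is uniformly continuous. It is also concave in $x_i$.

Partition each type space into finitely many Borel cells, with one representative each, so that passing to representatives changes every $u_i$ by at most $\delta/2$. Treat the representatives as separate players, each minimising $u_i$ over the other players' representatives. This concave game has an equilibrium. Let each type imitate her representative. Since every type is compatible with every combination of the other players' cells, the result is a $\delta$-equilibrium. ∎

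### A.1 Systems of Suprema

From now on there are two players. Let $C(t)$ be the set of the opponent's types compatible with type $t$. In this subsection $\Sigma\subset\mathbb R^d\times\mathbb R^d$ is a polytope with non-empty interior.

A *system* gives each player finitely many variables with values in $[0,1]$. Some are *free*. Each other variable $k$ has a *rule* $f_k$. This is a Lipschitz, $[0,1]$-valued function of the opponent's signal in $\mathbb R^d$ and of the opponent's variables, affine in the free ones. An *$\eta$-solution* assigns values $z(t)$ to the variables of every type so that, for each non-free $k$,

$$\Big|z_k(t)-\sup_{t'\in C(t)}f_k(t',z(t'))\Big|\le\eta.$$

We may also use infima, by storing $1-z_k$.

**Lemma A.1.** *For every system and every $\eta>0$ there are a game with signal set $\Sigma$ and a $\delta>0$ such that each $\delta$-equilibrium yields an $\eta$-solution.*

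*Proof.* We may assume that each player has $n\ge1$ non-free variables. Let $1/\kappa$ be a large integer. A pure action is a triple $(\rho,\zeta,\xi)$, where

- $\rho\in\kappa\mathbb Z^d$ lies in a fixed cube, centred at $0$ with integer vertices, that contains all signals;
- $\zeta\in\{0,\kappa,\dots,1\}^n$;
- $\xi$ has one bit for each free variable.

Let $\psi(z)=(z+z^2)/(4n)$ and $\zeta_0=f_0=0$. In *scenario* $k\in\{0,\dots,n\}$, a player with signal $t$ receives

$$2\rho\cdot t-\|\rho\|_2^2+\zeta_k-f_k(\rho',\zeta',\xi')-\sum_{l=1}^n\psi(\zeta_l),$$

where primes mark the opponent's action.

Let $\mathcal U$ consist of the matrices obtained from a point of $\Sigma$ and, for each player, a convex combination of her scenarios. It is an affine image of a polytope. Two entries that differ only in having $\rho=\kappa e_j$ or $\rho=-\kappa e_j$ differ by $4\kappa$ times the $j$th coordinate of $t$. So each signal is a linear function of the player's own payoffs.

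Given the opponent's strategy $\sigma$, put

$$M_k=M_k(t)=\sup_{t'\in C(t)}\mathbb E_{\sigma(t')}f_k.$$

By (1), a mixed action with $z=\mathbb E\zeta$ has value

$$\|t\|_2^2-\mathbb E\|\rho-t\|_2^2+\min_{0\le k\le n}(z_k-M_k)-\sum_l\mathbb E\psi(\zeta_l).\tag{3}$$

For any function $\phi$ on $[0,1]$ with slopes in $[1/(4n),3/(4n)]$,

$$\min_k(z_k-M_k)-\sum_l\phi(z_l)\le-\sum_l\phi(M_l)-\frac{|z-M|}{4n}.\tag{4}$$

Indeed, write the minimum as $-\mu$, where $\mu\ge0$. Then

$$\sum_l(\phi(z_l)-\phi(M_l))\ge-\frac{3\mu}{4}+\frac1{4n}\sum_l(z_l-M_l)^+,$$

which gives (4).

The *canonical reply* chooses $\rho$ by rounding each coordinate of $t$ to a nearest grid value, and chooses any $\xi$. It draws the $\zeta_l$ independently, each from the grid points adjacent to $M_l$ and with mean $M_l$. This reply is exactly optimal. To see it, let $\bar\psi$ be the piecewise linear interpolant of $\psi$ on the grid. Then $\mathbb E\psi(\zeta_l)\ge\bar\psi(z_l)$, with equality for the canonical reply, and (4) applies to $\bar\psi$.

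The canonical reply has value at least $\|t\|_2^2-\sum_l\psi(M_l)-(d+1)\kappa^2$. Take $\delta=\kappa^2$. By (3), and by (4) with $\phi=\psi$, every $\delta$-optimal action satisfies

$$\mathbb E\|\rho-t\|_2^2+\frac1{4n}\Big(|z-M|+\sum_l\operatorname{Var}\zeta_l\Big)\le(d+2)\kappa^2.$$

Assign to each variable its mean in a $\delta$-equilibrium. The rules are Lipschitz and affine in the free variables, so

$$\mathbb E_{\sigma(t')}f_k=f_k(t',z(t'))+O(\kappa)$$

uniformly in $t'$. For small $\kappa$ we obtain an $\eta$-solution. ∎

We next describe two operations on systems. A *quantity* is a Lipschitz, $[0,1]$-valued function of a player's signal and variables.

**Broadcasting.** Let $t^\circ$ be a type of player 2, and let $\Gamma$ be a quantity of player 1 that vanishes outside $C(t^\circ)$. Give player 2 a variable with rule $\Gamma$. Give player 1 a variable whose rule is that new variable. In an $\eta$-solution, player 1's variable is within $2\eta$ of $\sup_t\Gamma$ at every type in $C(t^\circ)$.

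**Copying.** Fix $R>0$. A *zone* is a set $Z$ of one player's types, with an affine coordinate $a(t)\in\mathbb R^k$ and a Lipschitz cutoff $\chi:\mathbb R^d\to[0,1]$ vanishing outside $Z$. We require that each $a$ with $|a|\le R$ be the coordinate of a type with $\chi=1$.

Let $D$ be a positive diagonal matrix. A zone $Z$ is *linked with factor $D$* to an opponent's zone $Z'$ if one of the following holds throughout $Z\times Z'$:

$$t'\in C(t)\iff a(t')\ge Da(t),\qquad\text{or}\qquad t'\in C(t)\iff a(t')\le Da(t).$$

Let $\chi'$ be the cutoff of $Z'$. The *copy* of a quantity $y$ from $Z'$ to $Z$ is the variable $z$ given by $\sup\chi'y$ in the first case, and by $\inf(1-\chi'+\chi'y)$ in the second.

**Lemma A.2.** *In every $\eta$-solution there is a non-increasing $X:\mathbb R^k\to[0,1]$ with $|z(t)-X(a(t))|\le\eta$ on $Z$. If moreover $|y-Y\circ a|\le e$ on $Z'$ for a non-increasing $Y:\mathbb R^k\to[0,1]$, then $|X(a)-Y(Da)|\le e$ whenever $|Da|\le R$.*

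*Proof.* In the first case let $X(a)$ be the supremum of $\chi'y$ over the types $t'\in Z'$ with $a(t')\ge Da$, or $0$ if there are none. This function is non-increasing and satisfies the first claim. Each term is at most $Y(Da)+e$. A type with coordinate $Da$ and $\chi'=1$ contributes at least $Y(Da)-e$. The second case is symmetric, with infima and default value $1$. ∎

### A.2 Proof of Theorem 4.1

By Lemma A.1 it suffices to build a system with no $\eta$-solution for some $\eta>0$.

*Step 1: zones.* A vertical chord determines a type of player 1, and a horizontal chord determines a type of player 2. The path thus gives types $t^0,t^1,\dots,t^J=t^0$, where $t^0$ belongs to player 1. Each consecutive pair forms a point of the path. Near that point, $\Sigma$ is a half-plane bounded by a line of finite non-zero slope.

Choose coordinates $a^j=c_j(t-t^j)$, with $c_j\ne0$, successively so that these lines read $a^j=a^{j+1}$. Then $a^J=\lambda a^0$, where $|\lambda|$ is the multiplier or its inverse. By traversing the path in the appropriate direction a large even number of times, we may assume $\lambda\ge2$.

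Put $R=2\lambda$. For $j<J$ let $Z_j=\{|a^j|\le2R\}$, with cutoff $\langle2-|a^j|/R\rangle$. Multiply all $c_j$ by a large constant, so that the zones are small. Then $Z_{j+1}$ is linked to $Z_j$ with factor $1$ for $j<J-1$, and $Z_0$ is linked to $Z_{J-1}$ with factor $\lambda$. The midpoint $(t^0,t^\circ)$ of the vertical chord at $t^0$ is interior to $\Sigma$, so we may also assume $Z_0\subset C(t^\circ)$.

*Step 2: the system.* Define

$$\Phi(a,u,z)=\max\big\{u,\ \min\{\langle2z-0.1\rangle,\langle2-a\rangle\},\ \langle-1-a\rangle\big\}.$$

This function is non-increasing in $a$ and non-decreasing in $z$. For $u\in[0,1]$ it equals $u$ if $a\ge2$, equals $1$ if $a\le-2$, and equals $\max\{u,\langle2z-0.1\rangle\}$ if $|a|\le1$.

Let $g:[0,1]\to[0,1]$ be piecewise linear, equal to $1$ on $[0.3,0.8]$ and to $0$ outside $(0.25,0.9)$. Player 1 has variables $z,\theta$ and the quantity

$$y=\Phi\big(a^0(t),(1-\theta)/5,z\big).$$

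Copy $y$ from $Z_0$ to $Z_1$, copy the result to $Z_2$, and continue around the path. Let $z$ be the final copy, back on $Z_0$. Let $\theta$ be the broadcast of $\chi g(y)$, where $\chi$ is the cutoff of $Z_0$.

*Step 3: a functional equation.* Suppose an $\eta$-solution exists. Put

$$\Theta=\sup_t\chi g(y),\qquad u=(1-\Theta)/5\in[0,0.2].$$

Let $X$ be the non-increasing function that Lemma A.2 associates with $z$, and put $Y(a)=\Phi(a,u,X(a))$. Then $Y$ is non-increasing, and $|y-Y\circ a^0|\le3\eta$ on $Z_0$. Applying the lemma $J$ times gives

$$|X(a)-Y(\lambda a)|\le(J+2)\eta\qquad(|a|\le2).$$

Take $\eta=1/(200(J+2))$. Then $y$ is within $0.01$ of $Y\circ a^0$ on $Z_0$, and

$$|Y(a)-\Phi(a,u,Y(\lambda a))|\le0.01\qquad\text{for all }a\in\mathbb R.\tag{5}$$

Also $Y=u$ on $[2,\infty)$ and $Y=1$ on $(-\infty,-2]$. For $a\ne0$ we can therefore argue by induction on the least $k\ge0$ with $|\lambda^ka|\ge2$.

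*Step 4: the contradiction.* Suppose first that $Y(a)\le0.24$ for all $a>0$. Induction in (5) gives $Y(a)\ge0.99$ for all $a<0$. Moreover $Y(0)\notin(0.24,0.91)$, because $\langle2z-0.1\rangle\ge z+0.09$ on that interval. Hence $g(y)=0$ on $Z_0$, so $\Theta=0$ and $u=0.2$. But then $Y(\lambda)=0.2$, and (5) gives $Y(1)\ge0.29$. This is a contradiction.

Suppose instead that $Y(a)>0.24$ for some $a>0$. Replacing $a$ by some $\lambda^ka$, we may assume $Y(\lambda a)\le0.24$. Then $a<2$, and (5) gives $Y(a)\le0.39$. Since $a/\lambda\le1$, a second application gives

$$0.37\le Y(a/\lambda)\le0.69.$$

Hence $\Theta=1$ and $u=0$. Induction in (5) now gives $Y\le0.01$ on $(0,\infty)$, again a contradiction.

No step used measurability, and (1) does not involve $\mathbf m$, $s$ or the risk levels. ∎

### A.3 Proof of Theorem 4.2

Normalise the payoffs to $[0,1]$. We work with the functions $u_i$ of (2). They are continuous, concave in the player's own mixed action, and $1$-Lipschitz in each mixed action for the $\ell_1$ norm. It suffices to find a $7\delta$-equilibrium.

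*Step 1: a normal form.* A piecewise linear, orientation-preserving circle homeomorphism without periodic points is topologically conjugate to an irrational rotation. This is Denjoy's theorem in the form given by Herman (1979, Chapter VI). So we may identify $\partial\Sigma$ with $\mathbb R/\mathbb Z$ and write $B(x)=x+2\beta$, with $\beta\in(0,\frac12)$ irrational.

Since $vB=B^{-1}v$, the continuous function $v(x)+x$ is invariant under the rotation, and hence constant. After moving the origin, $v(x)=-x$ and $h(x)=2\beta-x$.

Write $\|x\|_{\mathbb T}$ for the distance to the nearest integer. On $\partial\Sigma$, the first signal identifies exactly the pairs $x,v(x)$. It is therefore a continuous, strictly monotone function of $\|x\|_{\mathbb T}$. Likewise the second signal is such a function of $\|x-\beta\|_{\mathbb T}$. Relabel the signals accordingly. Both type spaces become $[0,\frac12]$, and the signal set becomes

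$$\Sigma_\beta=\{(t,t'):\ |t-t'|\le\beta\le t+t'\le1-\beta\}.$$

For either player,

$$C(t)=\big[\,|t-\beta|,\ \min\{t+\beta,1-t-\beta\}\,\big].\tag{6}$$

Extend the $u_i$ to $[0,\frac12]^2$ by nearest-point projection onto $\Sigma_\beta$. The *cells* of a finite subset of $[0,\frac12]$ containing both endpoints are its points and the open intervals between consecutive points. Fix a fine rational grid and call its cells *blocks*. Changing the $u_i$ by at most $\delta$, we may assume that they depend on the signals only through their blocks. These payoffs define a game on $\Sigma_b$ for every $b\in(0,\frac12)$.

*Step 2: a uniform variation bound.* We claim that there is a constant $K_0$ with the following property. For all $b$ near $\beta$ and every function $F:[0,\frac12]\to[0,1]$, the function $t\mapsto\inf_{C(t)}F$, computed in $\Sigma_b$, has total variation at most $K_0$.

Cut $[0,\frac12]$ at $b$ and $\frac12-b$. By (6), the sets $C(t)$ are nested on each outer piece, so the infimum is monotone there. On the middle piece, $C(t)$ is an interval of length $\ell=\min\{2b,1-2b\}$ moving at unit speed. Cut this piece into closed intervals of length at most $\ell$. On each of them the sets $C(t)$ share a point. That point divides $C(t)$ into a growing part and a shrinking part. The infimum is thus the minimum of two monotone functions, and its variation is at most $2$. The claim follows because $\ell$ stays away from $0$.

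*Step 3: rational parameters.* For each player fix a finite $\delta$-net $\mathcal X$ of her mixed actions. Given the opponent's strategy, let $w_x(t)$ be the value of $x\in\mathcal X$ to type $t$. Her *smoothed reply* is

$$\frac{\sum_{x\in\mathcal X}e^{w_x(t)/\gamma}\,x}{\sum_{x\in\mathcal X}e^{w_x(t)/\gamma}},\qquad\text{where }\gamma>0,\quad\gamma\log\#\mathcal X\le\delta.$$

By concavity, its value is at least the corresponding weighted average of the $w_x(t)$. That average is at least $\max_xw_x(t)-\delta$. So the smoothed reply is $2\delta$-optimal.

On each block, Step 2 applies to every $w_x$. The reply is a Lipschitz function of $(w_x)_x$, and the number of blocks is fixed. Its total variation is therefore bounded independently of $b$ and of the opponent's strategy.

Let $b$ be rational and near $\beta$. Take a uniform grid containing $b$ and all block endpoints. By (6), the set of grid cells met by $C(t)$ depends only on the cell of $t$. Smoothed replies thus define a continuous self-map of the compact convex set of profiles that are constant on these cells. Brouwer's theorem gives a fixed point.

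Scan this profile from left to right. Start a new step whenever a strategy has moved by more than $\delta$ from its first value in the current step, and replace the strategies by those first values. This produces a $5\delta$-equilibrium on $\Sigma_b$ that is constant on the cells of

$$0=\tau_0<\tau_1<\dots<\tau_K=\tfrac12.$$

We include the block endpoints among the $\tau_j$. By the variation bound, and after adding points if necessary, $K$ does not depend on $b$.

*Step 4: transfer to $\beta$.* Consider the list consisting of the block endpoints and the numbers

$$\tau_j,\qquad\tau_j+b,\qquad\tau_j-b,\qquad b-\tau_j,\qquad1-b-\tau_j\qquad(0\le j\le K).$$

Its *pattern* records, for each pair of entries, whether the first is smaller than, equal to or larger than the second. There are finitely many patterns. So one pattern occurs for a sequence of rationals $b\to\beta$.

The pairs $(\tau,b)$ with this pattern form a convex set defined by finitely many rational linear equations and strict inequalities. Its projection onto the $b$-axis is an interval whose finite endpoints are rational. The irrational number $\beta$ lies in the closure of this interval, and hence in the interval itself. So some $(\tau^*,\beta)$ has the same pattern as one of our pairs $(\tau,b)$.

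Take an increasing homeomorphism of $\mathbb R$ that matches the two lists. It fixes the block endpoints and matches the cells of $\tau$ with those of $\tau^*$. By (6), the position of $t$ relative to the list determines both its own cell and the cells met by $C(t)$. Transport the strategies by this homeomorphism. Corresponding types then have the same value for every mixed action, so we obtain a $5\delta$-equilibrium on $\Sigma_\beta$. Restoring the original payoffs adds at most $2\delta$ to each regret. ∎

**Proof of Corollary 4.3.** Condition 2 implies Condition 1 by Theorem 4.2.

Conversely, suppose $B^n$ has a fixed point $p$. Since $vB=B^{-1}v$, all of $p,v(p),B(p),vB(p),\dots$ are periodic. So none is a vertex. The fixed points of $v$ and $h$ are vertices, so the chords of this closed path have positive length. Near $p$, the map $B^n$ is affine, and its derivative is the multiplier or its inverse.

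If all these multipliers were $1$, the fixed point set of $B^n$ would be open and closed. It would then be all of $\partial\Sigma$, which is impossible because no vertex is periodic. Hence some closed path is hyperbolic, and Theorem 4.1 shows that Condition 1 fails. ∎

### A.4 Proof of Theorem 5.1

*Step 1: zones.* Let

$$S=\{(t,t'):\ |2t+t'|\le3,\ \ |t-2t'|\le3\}.$$

Up to scale, this is the polygon of Section 6 with $c=2$. It contains $[-1,1]^2$, and the points $(\pm1,\pm1)$ form a hyperbolic closed path. Let $\Sigma=S^3$, meaning that $(t_j,t'_j)\in S$ for $j=1,2,3$. For $t^\circ=0$ we have $C(t^\circ)=[-\frac32,\frac32]^3$.

Construct the zones of Section A.2 in the first coordinate, within $0.1$ of $\pm1$. Let the other two coordinates range over $[-1,1]$, and multiply the cutoffs by $\langle1-|t_2|\rangle\langle1-|t_3|\rangle$. The links are unchanged, because $[-1,1]^2\subset S$. The system of Section A.2 therefore still has no $\eta$-solution for small $\eta$. We call it the *liar*.

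We need further zones, with three-dimensional coordinates and the same $R\ge4$. Put $K=20R$. Player 1 has zones $Z^+$ and $Z^-$, and player 2 has a zone $Z'_q$ for each $q\in\{-1,1\}^3$:

$$Z^\pm:\ t_j=\pm(1+a_j/K),\qquad Z'_q:\ t'_j=q_j(1-b_j/K),\qquad|a|,|b|\le2R.$$

The cutoffs are $\langle2-|a|/R\rangle$ and $\langle2-|b|/R\rangle$. In coordinate $j$, compatibility means $b_j\ge2a_j$ when the signs agree and $b_j\ge a_j/2$ when they differ.

Write $2^q$ for the diagonal matrix with entries $2^{q_j}$, and similarly $4^q$. Then $Z'_q$ is linked to $Z^-$ with factor $2^q$, and $Z^+$ is linked to $Z'_q$ with factor $2^q$. Also $Z^-$ is linked to $Z'_{(-1,-1,-1)}$ with factor $2$.

*Step 2: testing a tiling.* Let $W$ be the tile set. Give player 2 a free variable for each $w\in W\cup\{0\}$. Copy it from $Z'_{(-1,-1,-1)}$ to $Z^-$, and let $X_w$ be the non-increasing function supplied by Lemma A.2. Copy the result to each $Z'_q$, and from there to $Z^+$. A type in $Z^+$ with $|a|\le\frac12$ then holds all the numbers $X_w(4^qa)$, each within $3\eta$.

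Put $c=4a$ and define the commuting maps

$$Hc=(c_1/16,\ c_2,\ c_3/16),\qquad Vc=(c_1,\ c_2/16,\ c_3/16).$$

Taking $q=(1,1,1)$, $(-1,1,-1)$ and $(1,-1,-1)$, the type holds $X_w(c)$, $X_w(Hc)$ and $X_w(Vc)$. For $w\in W$ define

$$\ell_w(c)=\langle X_w(c)-X_0(c)\rangle\,\langle2-|c|\rangle,\qquad\Gamma_0(c)=\max_w\ell_w(c).$$

Let $\Gamma_1(c)$ be the largest of the following numbers, over $T\in\{H,V\}$:

- $\min\{\Gamma_0(c),\,1-\Gamma_0(Tc)\}$;
- $\min\{\ell_w(c),\,\ell_{w'}(Tc)\}$, where tile $w'$ may not be placed to the right of $w$ if $T=H$, or above $w$ if $T=V$.

Put

$$\nu=\max\Big\{\sup_c\Gamma_1(c),\ 1-\sup_c\Gamma_0(c)\Big\}.$$

Both $\Gamma_0$ and $\Gamma_1$ vanish for $|c|\ge2$. Substituting the variables of $Z^+$ into their formulas gives two quantities, which we broadcast. Every type in $C(t^\circ)$ then holds a quantity $\hat\nu=\nu+O(\eta)$. Choose $\eta$ so that this error is at most $0.1$ and the liar has no $\eta$-solution.

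Finally, add the liar to the system, with its quantity $y$ multiplied by the *switch* $\langle10\hat\nu-2\rangle$. Apply Lemma A.1, with $\kappa\le0.01$. All rules are built from rational constants by sums, products, maxima and minima, and have computable Lipschitz bounds. So the game and $\delta$ are rational and computable from $W$. Take for $\mathbf m$ the average of the vertices of $\mathcal U$, and take $s=1$.

*Step 3: no tiling.* Suppose an $\eta$-solution has $\nu<\frac12$. Then $\Gamma_0(c)>\frac12$ for some $c$. The first kind of term in $\Gamma_1$ gives $\Gamma_0(H^iV^jc)>\frac12$ for all $i,j\ge0$. Place at $(i,j)$ a tile $w$ with $\ell_w(H^iV^jc)>\frac12$. The second kind of term shows that adjacent tiles match. So $W$ tiles a quadrant, and by compactness it tiles the plane.

Hence, if $W$ does not tile the plane, every $\eta$-solution has $\nu\ge\frac12$. The switch then equals $1$ on $Z_0$, and we obtain an $\eta$-solution of the liar, which is impossible. By Lemma A.1 there is no $\delta$-equilibrium.

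*Step 4: a tiling.* Suppose $W$ tiles the plane, and fix a tiling. The points

$$c_{ij}=(16^{-i},\ 16^{-j},\ -16^{-i-j}),\qquad i,j\ge0,$$

are pairwise incomparable, and satisfy $Hc_{ij}=c_{i+1,j}$ and $Vc_{ij}=c_{i,j+1}$.

Let $E_0$ be the set of points $c$ such that $c\le c_{ij}$ and $c\ne c_{ij}$ for some $i,j$. For $w\in W$, let $E_w$ be $E_0$ together with the points $c_{ij}$ whose position carries tile $w$. All these sets are closed downwards. Set free variable $w$ equal to $\mathbf 1_{E_w}(b/2)$ on $Z'_{(-1,-1,-1)}$ and to $0$ elsewhere.

The testing variables of Step 2 depend on one another acyclically. Define the corresponding coordinates of the strategies in that order, using canonical replies. By the estimate at the end of Lemma A.1, their means satisfy the testing rules within $\eta$. Lemma A.2 gives $X_w=\mathbf 1_{E_w}$ on $|c|\le2$. So $\ell_w$ is the indicator of the points $c_{ij}$ carrying tile $w$, and $\nu=0$.

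A canonical reply plays within $\kappa$ of its means. The switch therefore vanishes at every pure action played by a type in $C(t^\circ)$. These types include all those whose report $\rho$ has a positive cutoff for $Z_0$. So on all actions played, the liar's rules have the same values as if $y=0$. With $y=0$ its variables are also acyclic, and we define their coordinates by canonical replies too. Every type now plays a canonical reply to the opponent's strategy. This is an exact equilibrium.

It remains to check that the strategies are Borel. For a countable compact set $A\subset\mathbb R$, call the points of $A$ and the components of $\mathbb R\setminus A$ its cells. Call a function of the signal *simple* if, for some such $A$, it is constant on every product of three cells. Simple functions are Borel, and any function of finitely many simple functions is simple. The reports $\rho$ and the free variables are simple.

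In one coordinate, the signals compatible with some point of a given cell form an interval. Its endpoints are coordinates of vertices of $S$, or of boundary points whose other coordinate lies in $A$. These numbers again form a countable compact set. Hence taking a supremum over $C(t)$ preserves simplicity. Our construction uses finitely many such steps, so the strategies are simple. ∎
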